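# Neuron-wise Learning Rates Revisited: A Counterexample and a Short Convergence Proof for FedNLR

Claude

*Autonomous unpublished manuscript*

## Abstract

FedNLR lets each client in federated learning choose a learning rate for every neuron. Its main theorem, Theorem 3 of Wang et al. [1], asserts convergence to stationarity at rate $O(1/\sqrt T)$. **That theorem is false as stated, so it cannot be proved at full strength.** We give a two-client classification problem that satisfies its assumptions and on which the algorithm is driven away from a global minimizer. We then prove a corrected theorem under the same assumptions, using one decomposition of a round and one completed square. The correction is a bias term, and our example attains it. When the bias vanishes or is small enough, and there are at least three clients, we recover the four published terms, apart from a necessary correction to the constant in the first.

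**Keywords:** Federated Learning; Convergence Analysis; Aggregation Bias

## 1 Introduction

Federated learning (FL) alternates between local training and model averaging [2]. On heterogeneous data, local training can damage neurons that serve the classes of other clients. FedNLR [1] counters this by slowing down the neurons that are weakly activated on the local data.

The published convergence proof follows an auxiliary averaged model through every local step and expands the descent term neuron by neuron. One of its steps assumes that the deviations of the local gradients from the global gradient cancel in the average. They need not cancel after each client has multiplied them by its own learning rates.

In this paper, we keep the uncancelled term and treat a whole round as a single gradient step. This corrects the statement and shortens the proof. The contributions are:

- We refute Theorem 3 of [1] using its own activation rule and the cross-entropy loss, for every number of local steps (Theorem 1).
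- We prove a corrected bound that allows stochastic gradients, local steps and partial participation (Theorem 2). The proof needs no auxiliary iterates and no preparatory lemmas.
- We recover the published form of the bound (Corollary 3). The rate $O(1/\sqrt T)$ holds when the within-layer learning-rate ratio is $1+O(T^{-1/4})$, and this exponent is sharp.

## 2 Related Work

Two lines of work bear on our result.

**Analyses with a Shared Learning Rate.** Stich [3] and Yu, Yang and Zhu [4] track a virtual average of the local models. The nonconvex proof in [4] is the simplest earlier one we know, and it covers a scalar learning rate with full participation. Our estimate of local displacement uses the same bounded-gradient idea. Round-by-round analyses appear in [5] and, recently, in [6]. They work under weaker assumptions and use longer chains of lemmas.

**Analyses with Biased Updates.** That client-dependent scaling can move the limit of FL was shown by J. Wang et al., for unequal local work [7] and for local preconditioners [8]. The closest work is by Liu [9]. It contains the bias of our Definition 1, a bound of the same shape as Theorem 2 up to unspecified constants, a two-client nonstationary fixed point, and the remedy of shrinking local adaptation with the horizon. Our completed square is a matrix-weighted form of the biased descent lemma of Ajalloeian and Stich [10], who also show that their error floor is tight.

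We claim neither the bias mechanism nor these tools as new. We add a counterexample in which the rates come from FedNLR's own rule, a short derivation with explicit constants, and the sharp condition on the ratio. Compared with [4], the derivation removes the virtual sequence and its consensus lemma, while also covering client sampling and client-dependent rates.

## 3 Problem Formulation and Preliminaries

**Problem Formulation.** There are $K\ge2$ clients. As in the proof in [1], they hold equally many samples, so the objective is $F=\frac1K\sum_kF_k$. Unequal sizes are treated at the end of Appendix A. Let $F_*=\inf F>-\infty$ and

$$\Delta=F(\mathbf w_1)-F_*,\qquad \mathcal G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w_t)\|^2 .$$

**Basics of FedNLR.** In round $t$, the server draws a uniformly random set $\mathcal K_t$ of $n=rK$ clients. Starting from $\mathbf w^{k,0}=\mathbf w_t$, the algorithm computes

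$$\mathbf w^{k,e+1}=\mathbf w^{k,e}-P_k\big(\nabla F_k(\mathbf w^{k,e})+\xi_{k,e}\big)\quad(0\le e<E),\qquad \mathbf w_{t+1}=\frac1n\sum_{k\in\mathcal K_t}\mathbf w^{k,E}. \tag{1}$$

Here $\xi_{k,e}$ is the mini-batch noise. The diagonal matrix $P_k=P_k(\mathbf w_t)$ holds the learning rates and stays fixed during the round.

To define it, consider layer $l$, with width $M_l$ and ratio $\mu_l\ge1$. Let $\bar h_m$ be the mean ReLU activation of its $m$-th neuron on the data of client $k$, evaluated at $\mathbf w_t$. Equations (15)–(16) of [1] amount to

$$q_m\propto\mu_l^{(\bar h_m-\bar h_{\min})/(\bar h_{\max}-\bar h_{\min})},\qquad \sum_m q_m=1. \tag{2}$$

We take $q$ uniform if all activations tie. The neuron's rate is $\eta M_lq_m$ in the main text of [1] and $\eta q_m$ in its appendix. We cover both scalings. (We read the denominator in equation (15) of [1] as $\sum_i q_{l,i}$, as its equation (16) requires.)

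**Assumption 1 (Smoothness).** Each $\nabla F_k$ is $L$-Lipschitz.

**Assumption 2 (Bounded Gradient and Variance).** Everywhere, $\|\nabla F_k\|\le M$, where $M>0$. Given $\mathcal K_t$ and all earlier draws, $\xi_{k,e}$ has mean zero and second moment at most $\sigma^2$.

**The Published Claim.** Put $\mu=\max_l\mu_l$, $A=\mu(M_{\max}-1)+1$ and $c=\mu/(\mu+M_{\min}-1)$, where $M_{\min}$ and $M_{\max}$ are the extreme layer widths. For $\eta$ of order $\sqrt{K/T}$, Theorem 3 of [1] asserts that

$$\mathcal G_T\le
\underbrace{\frac{2\Delta\sqrt A}{\sqrt{KT}}}_{S_1}
+\underbrace{\frac{c^2A\sigma^2L}{r\sqrt{KT}}}_{S_2}
+\underbrace{\frac{4c^3A^2E^2M^2}{\sqrt T}}_{S_3}
+\underbrace{\frac{(1-r)c^2AM^2L}{r\sqrt T}}_{S_4}. \tag{3}$$

## 4 Aggregation Bias

**Definition 1.** The *mean rate* and the *aggregation bias* at $\mathbf w$ are

$$\bar P=\frac1K\sum_kP_k,\qquad \mathbf b=\frac1K\sum_kP_k(\nabla F_k-\nabla F).$$

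Thus $\frac1K\sum_kP_k\nabla F_k=\bar P\nabla F+\mathbf b$.

This term is lost in the first inequality of equation (31) of [1]. At the start of a round, the left side of that inequality is $\mathbb E\|\mathbf b\|^2$ and the right side is zero. The following example shows that the conclusion fails as well.

**Example 1.** Take one layer of three neurons, with weights $W\in\mathbb R^{3\times2}$, logits $Wx$ and the cross-entropy loss. Two clients participate in every round and use full gradients. Each holds seven samples.

| Client | Repeated input | Its five labels | Label of $(0,1)$ | Label of $(0,-1)$ |
|---|---|---|---|---|
| 1 | $(\ln3,\,0)$ | 1, 1, 1, 2, 3 | 2 | 3 |
| 2 | $(-\ln2,\,0)$ | 1, 2, 2, 3, 3 | 3 | 2 |

A sample $(x,y)$ with softmax output $p$ has gradient $(p-\mathbf e_y)x^\top$, of norm at most $\sqrt2\|x\|$. Its Hessian has norm at most $\|x\|^2$. Hence both assumptions hold globally, with $L=M=2$ and $\sigma=0$.

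**Theorem 1.** *In Example 1, let $1<\mu\le20$ and $\rho=\frac{\mu^2-1}{\mu^2+4\mu+1}$. Under either scaling:*

1. *For every fixed $E\ge1$ and $\eta=\Theta(T^{-1/2})$, there is a run starting at a global minimizer with $\liminf_{T\to\infty}\mathcal G_T\ge2\rho^2/49$.*
2. *For $E=1$, there is a starting point with $\mathcal G_T=2\rho^2/49$ for every $T$ and every schedule of $\eta$.*

*In particular, (3) is false, since its right side tends to zero.*

The range of $\mu$ includes the value $2+\log_{10}3$ that [1] recommends for this layer.

*Proof.* Define

$$W(u)=\begin{pmatrix}1/2&0\\-1/2&-u\\-1/2&u\end{pmatrix},\qquad V=W'(u),\qquad \phi(u)=\frac{2\sinh u}{1+2\cosh u}.$$

Then $\|V\|^2=2$, $|\phi|<1$ and $0<\phi'<1$.

At $W(u)$, the predictions on the repeated inputs are $(3,1,1)/5$ and $(1,2,2)/5$. These equal the label frequencies, so those samples contribute zero total gradient. On $(0,\pm1)$, the predictions are proportional to $(1,e^{\mp u},e^{\pm u})$. With $s_1=-1$ and $s_2=1$, we obtain

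$$\nabla F_k(W(u))=\frac{\phi(u)-s_k}{7}\,V,\qquad \|\nabla F(W(u))\|^2=\frac2{49}\phi(u)^2. \tag{4}$$

Since $F$ is convex, $W(0)$ is a global minimizer.

For $0\le u\le2$, the summed activations of the two clients are

$$\big(\tfrac52\ln3,\ u,\ u\big)\quad\text{and}\quad\big(0,\ \tfrac52\ln2+u,\ \tfrac52\ln2+u\big).$$

As $\frac52\ln3>2$, rule (2) gives $q=(\mu,1,1)/(\mu+2)$ for client 1 and $q=(1,\mu,\mu)/(2\mu+1)$ for client 2. Neurons 2 and 3 share a rate, so local training stays on the line $\{W(u)\}$. A local step of client $k$ is

$$u\mapsto u+\eta a_k\big(s_k-\phi(u)\big),\qquad a_1=\frac{\nu}{7(\mu+2)},\quad a_2=\frac{\nu\mu}{7(2\mu+1)},$$

where $\nu\in\{3,1\}$ records the scaling. Note that $(a_2-a_1)/(a_1+a_2)=\rho$.

Each step moves $u$ by $O(\eta)$, and $\phi$ is Lipschitz. A round therefore acts on $[0,2]$ by

$$\Phi(u)=u+\tfrac12\eta E(a_1+a_2)\big(\rho-\phi(u)\big)+O(\eta^2). \tag{5}$$

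The error is uniform in $u$, and it is zero when $E=1$. Since $\rho$ increases with $\mu$,

$$\phi(0)=0<\rho\le\tfrac{399}{481}<0.85<\phi(2).$$

For part 2, start at $u_*=\phi^{-1}(\rho)\in(0,2)$. This point is fixed by (5), and (4) gives the claim.

For part 1, start at $u_1=0$. For small $\eta$, every local step is an increasing map, so $\Phi$ is increasing. Also $\Phi(0)>0$ and $\Phi(2)<2$ by (5). Hence all $u_t$ lie in $[0,2]$. Summing (5) over the rounds gives

$$\frac1T\sum_{t=1}^T\phi(u_t)=\rho+O\Big(\eta+\frac1{\eta T}\Big)\longrightarrow\rho .$$

Jensen's inequality and (4) finish the proof. □

## 5 Theoretical Analysis

We now state the corrected guarantee.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that in every round $0\preceq P_k\preceq\beta I$ and $\bar P\succeq\alpha I$, where $\alpha>0$ and $\varepsilon:=LE\beta\le1$. Put*

$$\kappa=\frac\beta\alpha,\quad \delta=\frac{\varepsilon(M+\sigma)}2,\quad v^2=\frac{\sigma^2}{rKE}+\frac{(1-r)M^2}{r(K-1)},\quad B^2=\frac1{\alpha^2T}\sum_{t=1}^T\mathbb E\|\mathbf b(\mathbf w_t)\|^2 .$$

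*Then*

$$\mathcal G_T\le\frac{2\Delta}{\alpha ET}+\kappa\varepsilon(v+\delta)^2+(B+\kappa\delta)^2. \tag{6}$$

The proof is in Appendix A. For the scaling $\eta M_lq_m$, Lemma 4 in Appendix B allows $\alpha=\eta/\mu$ and $\beta=\mu\eta$. With $\eta=\Theta(\sqrt{K/T})$, it then gives

$$\mathcal G_T\le O(T^{-1/2})+\mu^4(\mu-1)^2M^2 .$$

The constants in (3) come from the other scaling, so we use that one for a term-by-term comparison.

**Corollary 3.** *Let Assumptions 1 and 2 hold. Run FedNLR with rates $\eta q_m$, where $\eta=\frac\lambda E\sqrt{K/T}$ and $\lambda>0$. Suppose that*

$$\sqrt T\ge\max\Big\{\lambda L\sqrt K,\ \frac{\lambda^2L^2K(M+\sigma)^2}{E^2M^2}\Big\}. \tag{7}$$

*Then, with $B$ defined using $\alpha=\eta/A$,*

$$\mathcal G_T\le\frac{\sqrt A}{\lambda}S_1+\frac\lambda ES_2+\frac12S_3+\frac{\lambda\sqrt K}{K-1}S_4+2B^2. \tag{8}$$

*In particular, let $\lambda=1$ and $K\ge3$. If the clients share their rates, or share their loss, or if $\mu-1\le E\,M_{\min}^{-1/2}\,T^{-1/4}$, then*

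$$\mathcal G_T\le\sqrt A\,S_1+S_2+S_3+S_4. \tag{9}$$

The proof is in Appendix B. The argument in [1] also needs $T$ to be large, since it requires all rates to be below $1/L$. The next three observations show why the corrections are needed.

**The Bias Term Is Attained.** At the fixed point in Theorem 1(2), we have $\mathbf b=-\bar P\nabla F$, and the gradient is supported on neurons 2 and 3. Their common mean rate is the smallest entry of $\bar P$, since that of neuron 1 exceeds it by $\frac{\nu\eta}2(\mu-1)\big(\frac1{\mu+2}-\frac1{2\mu+1}\big)>0$. Taking this entry as $\alpha$ gives $\mathcal G_T=B^2$. The right side of (6) tends to $B^2$ when $\eta=\Theta(T^{-1/2})$, so the coefficient of $B^2$ cannot be lowered.

**The Exponent $1/4$ Is Sharp.** For $1<\mu\le20$, we have $\rho\ge(\mu-1)/(\mu+3)\ge(\mu-1)/23$. In Theorem 1(2), the quantities $L$, $M$ and $\Delta$ are bounded uniformly in $\mu$. Within this range, a worst-case guarantee $\mathcal G_T=O(T^{-1/2})$ therefore forces $\mu-1=O(T^{-1/4})$.

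**The First Constant Must Change.** Take one layer of width $A>4$, with $\mu=E=r=\lambda=1$ and $\sigma=0$. Give every client the scalar input $1$ once with each label. Then $F(\mathbf w)=\ln\sum_me^{w_m}-\frac1A\sum_mw_m$ is convex, minimized at $0$ and unbounded above.

The algorithm is now gradient descent with step $\gamma=\eta/A$. For $\gamma\le1/L$, the standard bound for smooth convex functions [11, Theorem 3.1] gives $F(\mathbf w_{T+1})-F_*\le\|\mathbf w_1\|^2/(2\gamma T)\to0$. By convexity, step $t$ lowers $F$ by at most $\gamma\|\nabla F(\mathbf w_t)\|^2$. Hence

$$\mathcal G_T\ge(1-o(1))\frac{\Delta}{\gamma T}=(1-o(1))\frac{\sqrt A}2S_1 .$$

Here $S_2=S_4=0$, and $S_3$ does not depend on $\Delta$. For a large enough $\Delta$, this violates (3), even though $B=0$.

## 6 Conclusion

The published convergence theorem for FedNLR fails because client-dependent rates reweight the local gradients. With this bias retained, a short analysis of one round gives a bound whose error floor is attained. The advertised rate returns when the rates are shared or their ratio approaches one quickly enough. These results concern only the convergence guarantee, and they do not bear on the experiments in [1].

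## References

[1] H. Wang, P. Zheng, X. Han, W. Xu, R. Li, and T. Zhang. 2024. FedNLR: Federated Learning with Neuron-wise Learning Rates. In *KDD*. doi:10.1145/3637528.3672042.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. 2017. Communication-Efficient Learning of Deep Networks from Decentralized Data. In *AISTATS*.

[3] S. U. Stich. 2019. Local SGD Converges Fast and Communicates Little. In *ICLR*.

[4] H. Yu, S. Yang, and S. Zhu. 2019. Parallel Restarted SGD with Faster Convergence and Less Communication: Demystifying Why Model Averaging Works for Deep Learning. In *AAAI*. arXiv:1807.06629.

[5] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. 2020. SCAFFOLD: Stochastic Controlled Averaging for Federated Learning. In *ICML*.

[6] Z. Wang, K. Huang, K. H. Johansson, and S. Pu. 2026. On Federated Averaging with Partial Participation under a General Variance Condition. arXiv:2611.14239.

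[7] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. 2020. Tackling the Objective Inconsistency Problem in Heterogeneous Federated Optimization. In *NeurIPS*. arXiv:2007.07481.

[8] J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, and G. Joshi. 2021. Local Adaptivity in Federated Learning: Convergence and Consistency. arXiv:2106.02305.

[9] J. Liu. 2026. FedMIX-P: Mixing Local and Global Preconditioners for Federated Vision and Language Model Training. arXiv:2610.01515.

[10] A. Ajalloeian and S. U. Stich. 2020. On the Convergence of SGD with Biased Gradients. arXiv:2008.00051.

[11] A. Beck and M. Teboulle. 2009. A Fast Iterative Shrinkage-Thresholding Algorithm for Linear Inverse Problems. *SIAM Journal on Imaging Sciences* 2, 1, 183–202.

## A Proof of Theorem 2

Condition on the history before round $t$. Write $\mathbf g_k=\nabla F_k(\mathbf w_t)$ and $\mathbf g=\nabla F(\mathbf w_t)$. For a random vector $U$, write $\|U\|_{\rm rms}=(\mathbb E\|U\|^2)^{1/2}$.

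**Decompose the Round.** Let $\operatorname{avg}$ be the mean over the $nE$ pairs with $k\in\mathcal K_t$ and $0\le e<E$. By (1),

$$\mathbf d:=\frac{\mathbf w_t-\mathbf w_{t+1}}E=\underbrace{\operatorname{avg}P_k\mathbf g_k}_{X}+\underbrace{\operatorname{avg}P_k\xi_{k,e}}_{Y}+\underbrace{\operatorname{avg}P_k\big(\nabla F_k(\mathbf w^{k,e})-\mathbf g_k\big)}_{Z}.$$

- The sample mean $X$ has expectation $\bar P\mathbf g+\mathbf b$. One draw has variance $s^2\le\beta^2M^2$. Two distinct draws have covariance $-s^2/(K-1)$, because the centered vectors sum to zero. So $X$ has variance $\frac{s^2}n\big(1-\frac{n-1}{K-1}\big)=\frac{(1-r)s^2}{r(K-1)}$.
- Given $\mathcal K_t$, the terms of $Y$ are martingale differences. So $Y$ is centered and uncorrelated with $X$, and $\|Y\|_{\rm rms}^2\le\beta^2\sigma^2/(nE)$.
- Given $\mathcal K_t$, each local step has rms length at most $\beta(M+\sigma)$. So the term $(k,e)$ of $Z$ has rms norm at most $Le\beta^2(M+\sigma)$, and averaging gives $\|Z\|_{\rm rms}\le\beta\delta$.

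Put $\mathbf m=\mathbb E\mathbf d$. Centering does not increase the rms norm, so the triangle inequality gives

$$\|\mathbf m-\bar P\mathbf g\|\le\|\mathbf b\|+\beta\delta,\qquad \|\mathbf d-\mathbf m\|_{\rm rms}\le\beta(v+\delta). \tag{10}$$

**Complete the Square.** We use smoothness, then $LE\,I\preceq\beta^{-1}I\preceq\bar P^{-1}$, and finally (10):

$$\begin{aligned}
\frac2E\big(\mathbb EF(\mathbf w_{t+1})-F(\mathbf w_t)\big)
&\le-2\mathbf g^\top\mathbf m+LE\|\mathbf m\|^2+LE\|\mathbf d-\mathbf m\|_{\rm rms}^2\\
&\le-\mathbf g^\top\bar P\mathbf g+(\mathbf m-\bar P\mathbf g)^\top\bar P^{-1}(\mathbf m-\bar P\mathbf g)+LE\|\mathbf d-\mathbf m\|_{\rm rms}^2\\
&\le\alpha\Big[-\|\mathbf g\|^2+\big(\|\mathbf b\|/\alpha+\kappa\delta\big)^2+\kappa\varepsilon(v+\delta)^2\Big].
\end{aligned}$$

Take total expectations and average over $t$. The left side telescopes and is at least $-2\Delta/(ET)$. By Cauchy–Schwarz, the middle term in the bracket averages to at most $(B+\kappa\delta)^2$. Rearranging gives (6). □

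**Unequal Data Sizes.** Suppose that $F$ is weighted by data size. Let $\pi_k$ be the aggregation weights, which are determined by $\mathcal K_t$, vanish outside it and sum to one. The same proof, with weighted averages, gives (6) for

$$\bar P=\sum_k\mathbb E[\pi_k]P_k,\qquad \mathbf b=\sum_k\mathbb E[\pi_k]P_k(\mathbf g_k-\mathbf g),\qquad v^2=\frac{\sigma^2}E\,\mathbb E\sum_k\pi_k^2+M^2\mathbf 1_{\{r<1\}}.$$

The only other change is that the variance of $X$ is bounded using $\|X\|\le\beta M$, and is zero when $r=1$.

## B Proof of Corollary 3

### B.1 Lemma

**Lemma 4.** *Rule (2) gives $1/A\le q_m\le c$ and $1/\mu\le M_lq_m\le\mu$. Under either scaling, if all rates are at most $\beta$, then $\|\mathbf b\|\le\beta(\mu-1)M$.*

*Proof.* Every ratio $q_i/q_m$ lies in $[1/\mu,\mu]$. Summing over $i$ gives

$$1+(M_l-1)/\mu\le1/q_m\le1+\mu(M_l-1),$$

which implies both pairs of bounds.

The rates that different clients assign to one neuron thus differ by a factor of at most $\mu^2$. They lie in an interval of length at most $\beta(1-\mu^{-2})\le2\beta(\mu-1)$. Let $C$ be the diagonal matrix of the midpoints of these intervals. Since $\sum_k(\mathbf g_k-\mathbf g)=0$,

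$$\|\mathbf b\|=\Big\|\frac1K\sum_k(P_k-C)(\mathbf g_k-\mathbf g)\Big\|\le\beta(\mu-1)\Big(\frac1K\sum_k\|\mathbf g_k-\mathbf g\|^2\Big)^{1/2}\le\beta(\mu-1)M.\qquad\square$$

### B.2 Substitution

By Lemma 4, we may take $\alpha=\eta/A$ and $\beta=c\eta$. Then $\kappa=cA\ge1$ and $\varepsilon=\lambda cL\sqrt{K/T}$. Since $c\le1$, condition (7) gives $\varepsilon\le1$, so Theorem 2 applies. Direct substitution yields

$$\frac{2\Delta}{\alpha ET}=\frac{\sqrt A}\lambda S_1,\qquad \kappa\varepsilon v^2=\frac\lambda ES_2+\frac{\lambda\sqrt K}{K-1}S_4 .$$

Using $v\le M+\sigma$ and then (7), the rest of (6) is at most

$$\kappa\varepsilon(2v\delta+\delta^2)+2\kappa^2\delta^2+2B^2\ \le\ 2\kappa^2\varepsilon^2(M+\sigma)^2+2B^2\ \le\ \tfrac12S_3+2B^2 .$$

This proves (8).

If the rates or the losses are shared, then $B=0$ by Definition 1. Under the stated condition on $\mu$, Lemma 4 and $c\ge1/M_{\min}$ give

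$$2B^2\le2\kappa^2(\mu-1)^2M^2\le\frac{2\kappa^2cE^2M^2}{\sqrt T}=\tfrac12S_3 .$$

Finally, $\sqrt K\le K-1$ for $K\ge3$, so (9) follows. □
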